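# THE COST OF MISSING LABELS IN THE IDENTIFICATION OF FINITE TRANSLATION MIXTURES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Finite mixtures of the translates of any distribution are identifiable [20]. Yakowitz [19] showed that they can be estimated consistently, although the statistician never learns which component produced an observation. We ask how many additional observations this ignorance costs. When the distribution is not smooth, labelled observations can locate a translate much faster than at the usual square root rate, and Fisher information gives no answer.

We consider a known bounded density on $\mathbb R^d$ with exponentially decreasing tails, and assume no smoothness. The mass points of the mixing distribution are bounded and separated, and their masses are bounded below. If $m$ observations locate a single translate within $r$, then $Cm^2$ unlabelled observations locate all the mass points within $2r$ (Section 2). Suppose also that the density has bounded support and is bounded below on some cube, and that the class of mixing distributions is large enough. Then the mixture problem is equivalent, up to constant factors in sample size and accuracy, to estimating one translation parameter of an explicit modified density.

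Section 3 shows that the exponent 2 cannot be lowered and that no moment of finite order can replace the tail condition. Section 4 treats arbitrary distributions of bounded support, including singular ones. For these we bound the variation distance between components by that between mixtures, with a logarithmic loss. This gives a version of the square law for tests and a bound on empirical Bayes regret.

**1. Introduction.** Let $F$ be a known probability distribution on $\mathbb R^d$ and $F_\theta$ its translate by $\theta$. For a density we likewise write $f_\theta(x)=f(x-\theta)$. A mixing distribution $G=\sum_{j=1}^Np_j\delta_{\theta_j}$ gives the finite mixture

$$Q(G)=\sum_{j=1}^N p_jF_{\theta_j}.$$

An observation from $Q(G)$ arises by choosing $j$ with probability $p_j$ and sampling $F_{\theta_j}$. We call $j$ its *label*. With $|\cdot|$ the maximum norm, let $\mathcal G_k$ consist of those $G$ for which

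$$|\theta_j|\le k,\qquad p_j\ge 1/k,\qquad |\theta_j-\theta_l|\ge 1/k\quad(j\ne l).$$

These are the compact sets used in [19], with a lower bound on the masses added. They increase to the class of all finite mixing distributions. The number $N\le k$ is unknown.

We use two conditions on $F$, of which the second implies the first.

(A) $F$ has a density with $f(x)\le Ae^{-2|x|}$. (The number 2 only fixes the unit of length.)

(B) $F$ has a bounded density $f$ of bounded support, and $f$ is bounded away from zero on some cube.

Define the *unlabelled sample size* $u_k(r)$ as the least number of independent observations from $Q(G)$ with which some estimator does the following. For every $G\in\mathcal G_k$, with probability at least $3/4$, it returns exactly $N$ points, which can be numbered so that $|\hat\theta_j-\theta_j|\le r$ for all $j$. Estimators may be randomized.

Let $b$ be the density proportional to $e^{-|x|}$, and put $f^\eta=(1-\eta)f+\eta b$. Define $s_\eta(r)$ as the least number of observations from $f^\eta_\theta$ with which some estimator $T$ has $P[|T-\theta|\le r]\ge 3/4$ for all $\theta\in\mathbb R^d$. The definition of $s_0(r)$ also makes sense when $F$ has no density. All sample sizes are taken to be at least 1.

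A fixed success probability above $1/2$ can be raised to any fixed level below 1 by taking the coordinatewise median of a bounded number of independent copies of $T$. We call this *repetition*. In particular, a statistician who is told the labels needs a sample of order $s_0(r)$.

Our main results (Theorem 3) are that under (A)

$$u_k(2r)\le C\,s_0(r)^2, \tag{1}$$

and that under (B), for all large $k$ and small $r$,

$$u_k(2r)\le C\,s_{1/2}(r)\le C'u_k(r). \tag{2}$$

Thus under (B) the unknown components together do the same damage as a smooth background of known shape. Minimax estimators of a single translation parameter are available for general densities [8]. Under (B), our algorithm turns them into estimators for the mixture which are optimal in the sense of (2).

For differentiable, strongly identifiable families, the rates of mixture estimation were developed by Chen [4], Ho and Nguyen [10], and Heinrich and Kahn [9]. From $v$ observations, separated mass points are estimated at the rate $v^{-1/2}$. Qiao et al. [18] treat general translation families through the characteristic function. None of these results goes below $v^{-1/2}$. The value of labels in regular models was studied by O'Neill [17] and by Castelli and Cover [3].

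Faster rates are classical for a single parameter when the density has jumps or cusps [12]. For general densities, Compton and Valiant [5] show that the rate suggested by two-point Hellinger distances need not be attainable. An inequality between two-point distances therefore does not by itself prove (1) or (2). The closest general reduction that I know is that of Ashtiani, Ben-David and Mehrabian [1]. It converts a density estimator for one component into a density estimator for the mixture, multiplying the sample size by order $\epsilon^{-2}$ at variation error $\epsilon$. It does not recover the components.

Our method is to construct a linear operator which approximately extracts one component from the mixture. The operator is not positive, so it cannot be used to simulate observations. Through $U$-statistics, however, it lets us estimate the *distribution* which any given estimator would have on labelled data.

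**2. Construction of an estimator for the mass points.** Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$, $k$ and $A$. Their values may change from line to line.

For $G,G'\in\mathcal G_k$, put $\Delta(G,G')=1$ if $N\ne N'$. Otherwise let $\Delta(G,G')$ be the least value, over all numberings, of $\max_j\max\{|p_j-p_j'|,|\theta_j-\theta_j'|\}$. Let $\operatorname{mom}H$ be the vector of moments of $H$ of orders $0,\dots,2k$. We begin with a standard fact about the method of moments.

LEMMA. *If $F$ satisfies* (A) *or is supported in $[-1,1]^d$, then for $G,G'\in\mathcal G_k$,*

$$\Delta(G,G')\le C\,|\operatorname{mom}Q(G)-\operatorname{mom}Q(G')|.$$

PROOF. The vector $\operatorname{mom}Q(G)$ is the image of $\operatorname{mom}G$ under a triangular matrix with unit diagonal and bounded entries. We may therefore take $F=\delta_0$.

If the inequality fails, compactness gives two convergent sequences in $\mathcal G_k$ along which $|\operatorname{mom}G-\operatorname{mom}G'|/\Delta(G,G')\to0$. Their limits have the same moments. They coincide, because polynomials of degree $2k-1$ interpolate arbitrary values at $2k$ points. Number the mass points so that the two sequences of parameter vectors have the same limit. Their normalized differences have a nonzero limit point $(\alpha_j,\beta_j)_{j\le N}$ such that

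$$\sum_j[\alpha_jq(\theta_j)+p_j\,\beta_j\cdot\nabla q(\theta_j)]=0$$

for every polynomial $q$ of degree at most $2k$. Take $q$ to be an arbitrary affine function times the product of the squared Euclidean distances to the points $\theta_l$, $l\ne j$. This gives $\alpha_j=0$ and $\beta_j=0$ for each $j$, a contradiction. ∎

Let $W_\lambda$ be the Hilbert space with norm given by $\|h\|_{(\lambda)}^2=\int |h|^2e^{\lambda|x|}dx$. Its dual under the pairing $\int gh\,dx$ is $W_{-\lambda}$. Under (A), $\|f\|_{(2)}^2\le A$.

THEOREM 1. *Assume* (A), *and let $a_1,\dots,a_N$ be the mass points of a member of $\mathcal G_k$. There are linear operators $S_j:W_2\to W_1$ of norm at most $C$, depending only on $f$ and these points, such that*

$$\Big\|S_j\Big(\sum_lp_lf_{\theta_l}\Big)-p_jf_{\theta_j}\Big\|_{(1)}\le Cw \tag{3}$$

*whenever $0\le p_l\le1$ and $|\theta_l-a_l|\le w\le1$ for all $l$.*

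PROOF. Let $\Omega$ be the closed Euclidean ball of radius $1/(4d)$ about $0$ in $\mathbb C^d$, with normalized volume. For $\xi\in\mathbb C^N$ put $\Pi_\xi(\zeta)=\sum_l\xi_le^{i\zeta\cdot a_l}$. We first prove a division inequality of the kind used for convolution equations [16]: if $g$ is holomorphic near $\Omega$, then

$$|g(0)|\,|\xi|\le C\,\|g\,\Pi_\xi\|_{L^2(\Omega)}. \tag{4}$$

Take $|\xi|=1$. Distinct exponentials are linearly independent. By compactness in $\xi$ and the $a_l$, there is therefore a point $\zeta_0\in\Omega$ with $|\Pi_\xi(\zeta_0)|\ge c$. Also $|\Pi_\xi|\le C_0$ on $3\Omega$. The function $\log(|\Pi_\xi|/C_0)$ is subharmonic and nonpositive on the ball $\zeta_0+2\Omega$, which contains $\Omega$. Its mean over $\Omega$ is thus at least $4^d\log(c/C_0)$. Subharmonicity of $\log|g|$ and Jensen's inequality now give (4):

$$\log|g(0)|\le\int_\Omega\log|g|\le\int_\Omega\log|g\,\Pi_\xi|+C\le\log\|g\,\Pi_\xi\|_{L^2(\Omega)}+C.$$

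For $h\in W_2$, the transform $\hat h(z)=\int e^{iz\cdot x}h(x)\,dx$ is holomorphic where $\sum_n|\operatorname{Im}z_n|<1$. Let $\tau$ be $\pm\frac12$ times a coordinate vector, and write $z=t-i\tau$ for $t\in\mathbb R^d$. Plancherel's theorem, applied for each $\zeta\in\Omega$, gives

$$\int\|\hat h(z+\cdot)\|_{L^2(\Omega)}^2\,dt\le(2\pi)^d\|h\|_{(2)}^2. \tag{5}$$

Define $M_t:\mathbb C^N\to L^2(\Omega)$ by $(M_t\xi)(\zeta)=\hat f(z+\zeta)\Pi_\xi(\zeta)$. Where $\hat f(z)\ne0$, (4) shows that $M_t$ is injective. Its least squares inverse $M_t^+=(M_t^*M_t)^{-1}M_t^*$ is then continuous in $t$ and has norm at most $C/|\hat f(z)|$. Define $S_j^\tau h$ by requiring that the Fourier transform of $e^{\tau\cdot x}S_j^\tau h$ at $t$ be

$$\hat f(z)\,\big[M_t^+\hat h(z+\cdot)\big]_j ,$$

or zero if $\hat f(z)=0$. By (5), $\|e^{\tau\cdot x}S_j^\tau h\|_{(0)}\le C\|h\|_{(2)}$.

Now let $h=\sum p_lf_{\theta_l}$ and $\xi_l=p_le^{iz\cdot\theta_l}$, so that $|\xi|\le C$. For $\zeta\in\Omega$,

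$$|\hat h(z+\zeta)-(M_t\xi)(\zeta)|=\Big|\hat f(z+\zeta)\sum_l\xi_l(e^{i\zeta\cdot\theta_l}-e^{i\zeta\cdot a_l})\Big|\le Cw\,|\hat f(z+\zeta)|.$$

The transform of $e^{\tau\cdot x}p_jf_{\theta_j}$ at $t$ is $\hat f(z)\xi_j$. Since $M_t^+M_t\xi=\xi$, another application of (5) gives

$$\|e^{\tau\cdot x}(S_j^\tau h-p_jf_{\theta_j})\|_{(0)}\le Cw\|f\|_{(2)}.$$

Finally, divide $\mathbb R^d$ into $2d$ sets, on each of which $2\tau\cdot x=|x|$ for one choice of $\tau$. On that set let $S_jh$ be the real part of $S_j^\tau h$. ∎

The next theorem transfers statistics from one experiment to another along a linear map. Signed kernels are also used for reductions by Lou, Bresler and Pananjady [15], who convert nearly Markov kernels into samplers. Here no approximate positivity is needed.

THEOREM 2. *Let $P$ and $H$ be probability measures, and let $B:L^2(P)\to L^2(H)$ be linear with $B1=1$. Suppose that whenever $\int g\,dP=0$,*

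$$\int(Bg)^2dH\le\Lambda\int g^2dP,\qquad\Big(\int Bg\,dH\Big)^2\le\chi\int g^2dP. \tag{6}$$

*Let $v\ge m$ and $q=6m(\chi+\Lambda/v)\le\frac12$. For $\phi\in L^2(P^m)$, let $U\phi$ be the average of $B^{\otimes m}\phi$ over all ordered $m$-tuples of distinct members of a sample of size $v$ from $H$. Then*

$$E\Big(U\phi-\int\phi\,dP^m\Big)^2\le2q\operatorname{Var}_{P^m}\phi .$$

PROOF. Symmetrizing $\phi$ leaves the left side unchanged and does not increase the variance. So let $\phi$ be symmetric, with Hoeffding decomposition [11]

$$\phi-\int\phi\,dP^m=\sum_{n=1}^m\ \sum_{I\subset\{1,\dots,m\},\,|I|=n}\phi_n(x_I),\qquad\operatorname{Var}\phi=\sum_{n=1}^m\binom mn\|\phi_n\|^2.$$

Here $\phi_n$ is symmetric and has $P$-mean zero in each variable.

On functions of $P$-mean zero write $B=B'+B''$, where $B'g$ is the constant $\int Bg\,dH$. Then $\|B'\|\le\chi^{1/2}$ and $\|B''\|\le\Lambda^{1/2}$, and $B''g$ has $H$-mean zero. Expand $B^{\otimes n}\phi_n$ into $2^n$ terms. A term with $l$ factors $B''$ is a symmetric function of $l$ variables, with $H$-mean zero in each, and its norm is at most $\chi^{(n-l)/2}\Lambda^{l/2}\|\phi_n\|$. Its values on different $l$-subsets of the sample are orthogonal. Averaging therefore multiplies its norm by $\binom vl^{-1/2}\le(n/v)^{l/2}$.

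Using $B1=1$, the triangle inequality and then the Cauchy–Schwarz inequality, we obtain

$$E\Big(U\phi-\int\phi\,dP^m\Big)^2\le\Big[\sum_{n=1}^m\binom mn\big(\sqrt\chi+\sqrt{\Lambda n/v}\big)^n\|\phi_n\|\Big]^2\le\operatorname{Var}\phi\,\sum_{n=1}^m\binom mn\big[2n(\chi+\Lambda/v)\big]^n.$$

Since $\binom mn\le(em/n)^n$, the last sum is at most $\sum_{n\ge1}q^n\le2q$. ∎

*Algorithm for converting an estimator of one translate into an estimator of all mass points.*

*Conditions.* (A) holds, $G\in\mathcal G_k$, and $0<\eta\le\frac12$. An estimator $T$, based on $m$ observations from $f^\eta_\theta$, satisfies $P[|T-\theta|>r]\le\gamma$ for all $\theta$, where $\gamma=3^{-d}/5$. We have $2v$ observations from $Q(G)$.

*Step 1.* Fix a finite subset of $\mathcal G_k$ which comes within $v^{-1/2}$ of every member, in the sense of $\Delta$. Choose from it $\tilde G=\sum\tilde p_j\delta_{a_j}$ so that $\operatorname{mom}Q(\tilde G)$ is nearest to the sample moments of the first $v$ observations.

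*Step 2.* Form the operators $S_j$ of Theorem 1 and their transposes $S_j^*:W_{-1}\to W_{-2}$. Define $B_j:W_{-1}\to W_{-2}$ by

$$B_jg=\bar g+\frac{1-\eta}{\tilde p_j}\,S_j^*(g-\bar g),\qquad\bar g=\int g\,b_{a_j}\,dx.$$

*Step 3.* Divide $\mathbb R^d$ into a grid of half-open cubes $R$ of side $r$, listed in a fixed order. Let $\phi_R(x_1,\dots,x_m)$ be the probability that $T\in R$ given the data $x_1,\dots,x_m$. Let $U_j(R)$ be the average of $B_j^{\otimes m}\phi_R$ over the ordered $m$-tuples of distinct members of the last $v$ observations. Take $\hat\theta_j$ to be the center of the first cube with $U_j(R)\ge3\gamma$, or $a_j$ if there is none.

Only countably many kernels occur, so Borel versions can be fixed in advance. We claim that if $v\ge Cm/\eta$, then with probability at least $3/4$ the algorithm finds $N$ and locates every mass point within $3r/2$.

By the lemma and Chebyshev's inequality, with probability at least $7/8$,

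$$\Delta(\tilde G,G)\le w=Cv^{-1/2}<1.$$

Condition on a first half of the sample for which this holds, and number the mass points accordingly. Fix $j$. Let $P$ have density $f^\eta_{\theta_j}$, and let $H=Q(G)$ have density $h$. Then

$$c\eta e^{-|x|}\le f^\eta_{\theta_j}(x)\le Ce^{-|x|},\qquad h(x)\le Ce^{-2|x|}.$$

Hence $L^2(P)=W_{-1}$ as sets, and

$$\int(B_jg)^2dH\le C\|g\|_{(-1)}^2\le C\eta^{-1}\int g^2dP.$$

Since $\int(g-\bar g)b_{a_j}dx=0$, we also have

$$\int B_jg\,dH-\int g\,dP=\int(g-\bar g)\Big[(1-\eta)\Big(\frac{S_jh}{\tilde p_j}-f_{\theta_j}\Big)+\eta(b_{a_j}-b_{\theta_j})\Big]dx.$$

The bracket has $W_1$ norm at most $Cw$. This follows from (3), from $|p_j/\tilde p_j-1|\le kw$, and from $|b_{a_j}-b_{\theta_j}|\le Cwe^{-|x|}$. Thus (6) holds with $\Lambda=C/\eta$ and $\chi=C/(\eta v)$.

Put $\pi(R)=\int\phi_R\,dP^m$. Because $\sum_R\operatorname{Var}\phi_R\le\sum_R\pi(R)=1$, Theorem 2 gives

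$$E\sum_R\big(U_j(R)-\pi(R)\big)^2\le\frac{Cm}{\eta v}.$$

If $v$ is a large enough multiple of $m/\eta$, then with conditional probability at least $7/8$ we have $|U_j(R)-\pi(R)|\le\gamma$ for all $j$ and all $R$ simultaneously.

Exactly $3^d$ cubes meet $\{x:|x-\theta_j|\le r\}$. One of them has $\pi(R)\ge(1-\gamma)3^{-d}\ge4\gamma$, and so passes the test in Step 3. Each cube not meeting this set has $\pi(R)\le\gamma$, and so fails. Hence $|\hat\theta_j-\theta_j|\le3r/2$, which proves the claim.

THEOREM 3. (a) *Under* (A), *for all $r>0$ and $0<\eta\le\frac12$,*

$$u_k(2r)\le C\,s_\eta(r)/\eta\qquad\text{and}\qquad u_k(2r)\le C\,s_0(r)^2,$$

*where $C$ depends only on $d$, $k$ and $A$.*

(b) *Under* (B) *there are $k_0$, $r_0$ and $C_1$, depending on $f$, such that $s_{1/2}(r)\le C_1u_k(r)$ for $k\ge k_0$ and $r\le r_0$.*

PROOF. (a) Repetition provides the estimator $T$ required by the algorithm, with $m\le Cs_\eta(r)$. This proves the first inequality. For the second, take $\eta=1/(20s_0(r))$. With probability at least $0.95$, a sample of size $s_0(r)$ from $f^\eta_\theta$ comes entirely from $f_\theta$. The estimator defining $s_0(r)$ therefore succeeds on such a sample with probability above $0.7$. Repetition gives $s_\eta(r)\le Cs_0(r)$, and the first inequality applies.

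(b) Let $f$ vanish outside $[-L,L]^d$ and be bounded below on a closed cube of side $2\delta\le2$. Put $D=[-L-1,L+1]^d$. Let $g$ be the average of the $f_y$ over the nonzero $y\in\delta\mathbb Z^d$ with $|y|\le2L+1$. Every closed cube of side $2\delta$ contains at least two lattice points, so $g$ is bounded away from zero on $D$. Choose $p\in(0,\frac12)$ with $(1-p)g\ge pb1_D$. For a suitable $k_0$ and all $|\theta|\le\delta/4$, the density $pf_\theta+(1-p)g$ is a mixture with mixing distribution in $\mathcal G_{k_0}$.

One observation from $\frac12(f_\theta+b)$ yields one from this mixture, as follows. If it lies in $D$, keep it with probability $2p$. In every other case, replace it by a draw from the known density proportional to $(1-p)g-pb1_D$. Apply the estimator defining $v=u_k(r)$, and take the estimated point nearest the origin. For $r<\delta/4$, this is within $r$ of $\theta$ with probability at least $3/4$.

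Now suppose we sample $f^{1/2}_\theta=\frac12(f_\theta+b_\theta)$, with $\theta$ arbitrary. For any fixed $\epsilon>0$, the mean of $O(v)$ preliminary observations lets us recenter so that $|\theta|\le\epsilon v^{-1/2}$ with probability $0.99$. The squared Hellinger distance between $\frac12(f_\theta+b_\theta)$ and $\frac12(f_\theta+b)$ is at most $C|\theta|^2$. For small $\epsilon\le\delta/4$, exchanging the two densities therefore changes probabilities for $v$ observations by at most $0.01$. The procedure above succeeds with probability at least $0.73$, and repetition completes the proof. ∎

Step 1 also estimates the masses at the rate $v^{-1/2}$. No claim is made about computing time.

**3. Examples, and the sharpness of the results.** In this section constants may depend on the densities. We use the two-point bound: a test between two distributions at squared Hellinger distance $\rho$, with both error probabilities at most $1/4$, needs at least $c/\rho$ observations.

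Assume (B). For small $t$, the squared Hellinger distance between $f^{1/2}$ and $f^{1/2}_t$ is of the order of $\int(f-f_t+b-b_t)^2/b$. This in turn is of the order of $\|f-f_t\|_{(0)}^2$. Indeed $\int(b-b_t)^2/b\le C|t|^2$, while a comparison of means shows that both quantities are at least $c|t|^2$. Theorem 3(b) gives, for large $k$ and small $r$,

$$u_k(r)\ge c\,\|f-f_t\|_{(0)}^{-2}\qquad(|t|=3r). \tag{7}$$

A theorem of Le Cam and Birgé [13], [2] states that if every Hellinger ball in a family can be covered by a bounded number of balls of half the radius, then some estimator has Hellinger error $O_P(v^{-1/2})$ uniformly. If $\|f-f_t\|_{(0)}^2\asymp|t|^\alpha$ near zero, this applies to $f^{1/2}_\theta$ once the sample mean has confined $\theta$ to a small cube. Thus $u_k(r)\asymp r^{-\alpha}$ for large $k$.

For the uniform distribution on a convex body, $\alpha=1$, so overlapping translates can be located at the rate $1/v$. For $f(x)\propto(1-x^2)_+^\beta$ with $0<\beta<\frac12$, we get $u_k(r)\asymp r^{-1-2\beta}$, whereas $s_0(r)\asymp r^{-1-\beta}$.

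Even without a power law, the modulus of the characteristic function governs the problem.

COROLLARY. *Suppose $f$ and $g$ satisfy* (B) *and $|\hat g|\le|\hat f|$ on $\mathbb R^d$. Then their unlabelled sample sizes satisfy $u_k^f(2r)\le Cu_k^g(r)$ for large $k$ and small $r$.*

PROOF. Follow $S_j$ by the Fourier multiplier $\hat g/\hat f$, which is a contraction of $W_0$, and then by restriction to a large fixed cube. The resulting operator is bounded from $W_2$ to $W_1$ and satisfies (3) with $p_jg_{\theta_j}$ in place of $p_jf_{\theta_j}$. The algorithm then gives $u_k^f(2r)\le Cs^g_{1/2}(r)$. Apply Theorem 3(b) to $g$. ∎

THEOREM 4. *Let $d=1$ and $0<a<\frac12$.*

(a) *There is a density satisfying* (B) *such that, for large $k$ and small $r$,*

$$s_0(r)\le Cr^{-a},\qquad u_k(r)\ge c\,r^{-2a}/\log^2(1/r).$$

(b) *For every $p\ge2$ there is a bounded density with finite absolute moment of order $p$ such that, for large $k$ and small $r$,*

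$$s_0(r)\le Cr^{-2a},\qquad u_k(r)\ge c\,r^{-2}.$$

Thus the exponent in (1) is best possible, and under a moment condition alone (1) fails with every exponent.

PROOF. (a) For $j\ge2$ put $\ell_j=5^{-j}$ and $I_j=[(j+\frac12)^{-1},j^{-1}]$. The interval $I_j$ has length at least $2\ell_j$, and its distance from the other intervals exceeds $\ell_j$. Let $E_j$ be the set of points of $I_j$ within $\ell_j/20$ of $\ell_j\mathbb Z$. It has measure of order $j^{-2}$ and consists of at most $Cj^{-2}5^j$ intervals. Take

$$f\propto1_{[-1,-1/2]}+\sum_{j\ge2}j^25^{-aj}1_{E_j}.$$

Suppose we know a number $t$ with $|t-\theta|\le\ell_j/4$. An observation $X$ has $X-\theta\in E_j$ exactly when $X-t$ is within $\ell_j/4$ of $I_j$, so such an observation can be recognized. The numbers $X-t$ and $X-\theta$ then have the same nearest point $y$ in $\ell_j\mathbb Z$. Hence $t'=X-y$ satisfies $|t'-\theta|\le\ell_j/20=\ell_{j+1}/4$.

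Take $K5^{aJ}$ observations, with $K$ large. The sample mean provides the starting value for $j=2$ with probability at least $7/8$. The probability that one of $E_2+\theta,\dots,E_J+\theta$ receives no observation is at most $\sum_{j\le J}\exp(-cK5^{a(J-j)})\le1/8$. We can therefore reach accuracy $\ell_{J+1}/4$, and $s_0(r)\le Cr^{-a}$.

On the other hand, for small $t>0$,

$$\|f-f_t\|_{(0)}\le Ct^{1/2}+C\sum_jj\,5^{-aj}\min(1,5^jt)^{1/2}\le Ct^a\log(1/t).$$

Now apply (7).

(b) Choose an integer $n>p/a$. Put $\omega_j=3^j\pi$, $\sigma_j=3^{j/n}$ and $g_j(x)=[\pi\sigma_j\cosh(x/\sigma_j)]^{-1}$. Take

$$f(x)\propto\sum_{j\ge0}3^{-aj}g_j(x)(1+\cos\omega_jx).$$

This density is bounded, and its moment of order $p$ is finite because $\sum3^{-aj}\sigma_j^p<\infty$.

Each $\hat g_j$ is positive, so $\hat f(\omega_j)\ge c3^{-aj}$. Take $K3^{2aJ}$ observations, with $K$ large. By Chebyshev's inequality and summation of a geometric series, with probability at least $7/8$ the empirical characteristic function gives every phase $\omega_j\theta$, $j\le J$, within $\pi/5$ modulo $2\pi$. If we know $t$ with $\omega_j|t-\theta|\le3\pi/5$, the $j$th phase determines $t'$ with $\omega_j|t'-\theta|\le\pi/5$. This is the accuracy needed at the next stage. Starting from the sample mean, we obtain $s_0(r)\le Cr^{-2a}$.

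Let $G$ be the binomial distribution with parameters $n$ and $\frac12$, and write $\mathsf Dg(x)=g(x)-g(x-1)$. Since $\cos\omega_j(x-1)=-\cos\omega_jx$, the density of $Q(G)$ is

$$h(x)\propto\sum_j3^{-aj}\big[(G*g_j)(x)+2^{-n}\cos(\omega_jx)\,\mathsf D^ng_j(x)\big].$$

The $j$th bracket is at least $cg_j(x)$, as the mass points $0$ and $1$ alone show. Also $|g_j^{(l)}|\le C_l\sigma_j^{-l}g_j$, so $\mathsf D^ng_j$ and its derivative are bounded in modulus by $C3^{-j}g_j$. The derivative of the bracket is therefore bounded in modulus by $Cg_j$.

Hence $|h'|\le Ch$, and the squared Hellinger distance between $h$ and $h_t$ is at most $Ct^2$ for small $t$. For $k\ge2^n$, both $G$ and its translate by $3r\le1$ lie in $\mathcal G_k$. The two-point bound gives $u_k(r)\ge cr^{-2}$. ∎

**4. Arbitrary distributions of bounded support, and application to empirical Bayes rules.** Let $F$ now be any distribution on $[-1,1]^d$, and let $\|\cdot\|$ be the total variation norm. Constants depend only on $d$ and $k$ unless stated otherwise.

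Yakowitz [19] proposed to act by the rule which is Bayes against an estimate $G'$ of $G$. For general $F$, weak closeness of $G'$ to $G$ is not enough for this purpose. If $F$ is discrete, $Q(G')$ and $Q(G)$ can be mutually singular, and the rule is then arbitrary at the points which will be observed. We need the components to be close in variation. Bounds in terms of the distance between mixtures are known for smooth translation families [7] and for normal families [14]. The following bound is uniform in $F$.

THEOREM 5. *Let $F$ be any distribution on $[-1,1]^d$. If $G,G'\in\mathcal G_k$ and $\|Q(G)-Q(G')\|\le\epsilon\le c$, then $N=N'$ and, after renumbering,*

$$|p_j-p_j'|+|\theta_j-\theta_j'|\le C\epsilon,\qquad\|F_{\theta_j}-F_{\theta_j'}\|\le C\epsilon\log(1/\epsilon).$$

PROOF. The lemma gives everything but the last inequality. Put $t_j=\theta_j'-\theta_j$ and $\mu=\sum_jp_j\delta_{\theta_j}*(\delta_{t_j}-\delta_0)$. Then $\|\mu*F\|\le C\epsilon$.

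For $\xi\in\mathbb C^N\setminus\{0\}$ let $\mu_\xi=\sum\xi_j\delta_{\theta_j}$. We construct finite complex measures $\kappa_\xi$ and $\nu_\xi$, depending smoothly on $\xi$, such that

$$\delta_0=\kappa_\xi*\mu_\xi+\nu_\xi,\qquad\nu_\xi=0\ \text{ on }[-5,5]^d. \tag{8}$$

Given $\xi$ on the Euclidean unit sphere, choose $\tau\in\mathbb R^d$ so that one of the numbers $|\xi_j|e^{\tau\cdot\theta_j}$ exceeds twice the sum of the others. A large multiple of a generic vector will do. The inequality persists under small changes of $\xi$ and the $\theta_j$. In such a neighborhood, a geometric series inverts $\mu_\xi$, smoothly in $\xi$, in the convolution algebra with norm $\int e^{\tau\cdot x}d|\nu|$. Restricting the inverse to $[-k-5,k+5]^d$ gives (8) locally.

Combine these local choices by a partition of unity on the sphere. Extend $\kappa_\xi$ and $\nu_\xi$ to be positively homogeneous of degrees $-1$ and $0$. By compactness, the bounds on their derivatives over the sphere can be taken uniform over $G\in\mathcal G_k$.

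Let $\Phi$ be a smooth measure-valued function on the torus $[-\pi,\pi]^N$, with Fourier series $\sum_n\Phi_ne^{in\cdot y}$. Put

$$[\Phi]=\sum_{n\in\mathbb Z^N}\Phi_n*\delta_{n_1t_1+\cdots+n_Nt_N}.$$

This operation is linear and takes pointwise convolution to convolution. With $\xi_j(y)=p_j(e^{iy_j}-1)$ we have $[\mu_{\xi(y)}]=\mu$ and $|\xi(y)|\asymp|y|$.

Suppose $\Phi$ vanishes outside $|y|\le C2^{-l}$, and its derivatives of each order $s\le N+2$ have norm at most $D2^{ls}$. Integration by parts gives $\|\Phi_n\|\le CD2^{-lN}(1+2^{-l}|n|)^{-N-2}$, whence

$$\sum_n\|\Phi_n\|\le CD,\qquad\sum_n|n|\,\|\Phi_n\|\le CD2^l. \tag{9}$$

Take the usual smooth dyadic partition $1=\psi_0+\cdots+\psi_L$ of the torus. Here $\psi_l$ is supported where $|y|\asymp2^{-l}$ for $l<L$, and $\psi_L$ is supported where $|y|\le2^{1-L}$. Derivatives of $\psi_l$ of order $s$ are $O(2^{ls})$. Fix $j$ and put $e_l(y)=(e^{iy_j}-1)\psi_l(y)$. By (8),

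$$F_{t_j}-F=\sum_{l<L}[e_l\kappa_{\xi(y)}]*\mu*F+\sum_{l<L}[e_l\nu_{\xi(y)}]*F+[e_L\delta_0]*F.$$

The left side is supported in $[-2,2]^d$, so it suffices to bound the variation of the right side on that cube. We apply (9) to each part.

In the first sum we may take $D=C$, so each term contributes at most $C\epsilon$. In the second we may take $D=C2^{-l}$. There the Fourier coefficients vanish on $[-5,5]^d$, so only indices with $|n_1t_1+\cdots+n_Nt_N|\ge2$ contribute. These have $|n|\ge c/\epsilon$, and the second part of (9) bounds each term by $C\epsilon$. The last term is at most $C2^{-L}$.

Hence $\|F_{t_j}-F\|\le C(L\epsilon+2^{-L})$. Take $L=\lceil\log_2(1/\epsilon)\rceil$. ∎

We combine this with minimum distance selection ([6], Theorem 6.3). If one of $M\ge2$ given distributions is within $\epsilon$ of the sampled distribution in variation, then $C\epsilon^{-2}\log M$ observations suffice to select one within $4\epsilon$, with probability at least $7/8$. The procedure uses only the Hahn sets of pairwise differences, so no densities are needed.

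THEOREM 6. *Let $F$ be any distribution on $[-1,1]^d$, and let $m=s_0(r)$.*

(a) *Any two members of $\mathcal G_k$ whose mass points cannot be paired off within $2r$ can be tested against each other, with error probabilities at most $1/4$, from $Cm^2\log^2(2m)$ unlabelled observations.*

(b) *If $\|F_t-F\|\le K|t|^\beta$ for some $K,\beta>0$ and all $t$, then $u_k(2r)\le Cm^2\log^3(2m)$, where $C$ also depends on $K$ and $\beta$.*

PROOF. If $|\theta-\theta'|>2r$, the estimator defining $m$ shows that $\|F_\theta^m-F_{\theta'}^m\|\ge1$, and hence $\|F_\theta-F_{\theta'}\|\ge1/m$. Put $\epsilon=c/(m\log2m)$, with $c$ small. By Theorem 5, two mixtures as in (a) are more than $4\epsilon$ apart. The frequency of a Hahn set then distinguishes them with $C\epsilon^{-2}$ observations.

In case (b), $Q(\mathcal G_k)$ has an $\epsilon$-net of at most $\epsilon^{-C}$ members. Selection gives one within $4\epsilon$ of $Q(G)$, and its mass points must pair off with those of $G$ within $2r$. ∎

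Part (b) covers, for example, the unbounded beta densities. I do not know whether the estimation bound (1) holds for every distribution of bounded support.

THEOREM 7. *Let $F$ be any distribution on $[-1,1]^d$, and let the loss be bounded by 1 in modulus and 1-Lipschitz in $\theta$. Let $\epsilon\le c$. Suppose an estimator $T$ based on $m$ observations from $F_\theta$ has $P[\|F_T-F_\theta\|\le\epsilon]\ge3/4$ for all $\theta$. Then $C\epsilon^{-2}(m+\log(1/\epsilon))$ unlabelled observations yield an estimate $G'$ with the following property. For every $G\in\mathcal G_k$, with probability at least $3/4$, any rule Bayes against $G'$ has risk under $G$ within $C\epsilon\log(1/\epsilon)$ of the Bayes risk.*

PROOF. We form candidates as in [1]. Apply $T$ to every subsequence of length $m$ of $Cm$ observations. Choose $J$ with $k4^{-J}\le1/16$. For large $C$, each label occurs at least $Jm$ times with probability at least $15/16$. So with probability at least $7/8$ the resulting list contains, for each $j$, a point $T_j$ with $\|F_{T_j}-F_{\theta_j}\|\le\epsilon$. These two distributions have overlapping supports, and comparison of their means gives $|T_j-\theta_j|\le C\epsilon$.

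Take as candidates the members of $\mathcal G_{2k}$ whose mass points are in the list and whose masses are multiples of $1/\lceil1/\epsilon\rceil$. The logarithm of their number is at most $C(m+\log(1/\epsilon))$, and one of them has its mixture within $C\epsilon$ of $Q(G)$. Selection with fresh observations gives $G'$ with $\|Q(G')-Q(G)\|\le C\epsilon$.

By Theorem 5, applied in $\mathcal G_{2k}$, the risks of any one rule under $G$ and under $G'$ differ by at most $C\epsilon\log(1/\epsilon)$. A rule which is Bayes against $G'$ is therefore within twice this amount of the Bayes risk under $G$. ∎
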